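# A sharp computational threshold for Fisher divergence Gaussian variational inference with strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher and score-based divergences have been proposed as replacements for the Kullback-Leibler divergence (KLD) in high-dimensional Gaussian variational inference, but they are difficult to minimize in practice. We determine how well they can be minimized in the worst case, when the target is strongly log-concave and log-smooth with condition number $\kappa>1$. The variational family may be mean-field or full, or have a sparse precision matrix that matches the model. We obtain three results. First, the Gaussian that minimizes the KLD also minimizes the Fisher divergence up to the factor $(\kappa+1)^2/(4\kappa)$. A damped natural gradient version of the batch algorithm of Chen, Nott and Tan (2025) converges to this Gaussian with high probability, at a polynomial rate and for any batchsize. Second, this factor is the exact threshold. Guaranteeing any smaller factor for hierarchical models takes a number of evaluations exponential in the number of global variables, which can be proportional to the dimension. This holds with access to derivatives of every order, and the problem is NP-hard when the target is given by a program. Third, for the score-based divergence over sparse or full families, the best factor attainable efficiently has the order of the dimension, for every fixed $\kappa>1$.

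## 1. Introduction

Variational inference (VI) replaces a posterior by the nearest member of a tractable family. The divergence that defines "nearest" has two roles: it decides which features of the posterior are kept, and it is the function that an algorithm must minimize. For the Kullback-Leibler divergence (KLD), the second role is well understood. If the posterior is log-concave, the KLD is convex in the mean and covariance Cholesky factor of a Gaussian approximation (Challis and Barber, 2013). For smooth and strongly log-concave posteriors it can be minimized in polynomial time (Lambert et al., 2022; Domke et al., 2023; Park et al., 2026).

A growing literature compares gradients of log densities instead (Huggins et al., 2018; Yang et al., 2019; Modi et al., 2023; Cai et al., 2024). Chen, Nott and Tan (2025) brought this approach to hierarchical models, using Gaussians with sparse precision matrices, and found that stochastic gradient descent with unbiased gradients performs poorly. They obtained much better results from biased gradients, computed by freezing a batch of samples. They attributed the first finding to gradient variance, and left open the convergence of the biased methods for non-Gaussian targets and finite batches.

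These findings raise a basic question. Can any algorithm minimize such divergences in high dimensions, and if not, how close can it get? We answer this for smooth and strongly log-concave targets. For the Fisher divergence, the best possible efficient guarantee is the one obtained by minimizing the KLD.

### 1.1 Weighted Fisher divergence and approximation ratio

Write the target as $p(\theta)\propto \exp\{-V(\theta)\}$ for $\theta\in\mathbb R^d$. For $\kappa>1$, let $\mathcal P_\kappa$ contain the targets for which $V(\theta)-|\theta|^2/2$ and $\kappa|\theta|^2/2-V(\theta)$ are both convex. Then $\nabla V$ is Lipschitz and $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere. The lower bound 1 is a choice of scale. Logistic regression with a Gaussian prior is an example.

For $q=\mathrm N(\mu,\Sigma)$ with precision matrix $\Omega=\Sigma^{-1}$, and for $\gamma\in[0,1]$, define
$$
D_\gamma(q\|p)=\mathrm E_q\big|\Sigma^{\gamma/2}\{\nabla V(\theta)-\Omega(\theta-\mu)\}\big|^2 .
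$$
This is the weighted Fisher divergence (Barp et al., 2019) with weight $\Sigma^\gamma$. The Fisher divergence (FD; Hyvärinen, 2005) is $F=D_0$, and the score-based divergence (SD; Cai et al., 2024) is $D_1$. A constant positive definite weight reduces to the FD by a linear change of variables.

Let $\mathcal L$ be the space of symmetric matrices with a prescribed set of zero off-diagonal entries, and let $\mathcal Q$ be the Gaussians with $\Omega\in\mathcal L$. We call $\mathcal Q$ *admissible* for $p$ in either of two cases:

- **(a)** $\mathcal L$ consists of the block diagonal matrices for some partition of the coordinates;
- **(b)** $\nabla^2V(\theta)\in\mathcal L$ for almost all $\theta$.

Case (a) includes the mean-field and full families, for any target. Case (b) includes the sparse families of Chen, Nott and Tan (2025). An approximation $\hat q$ has *ratio* $C$ if $D_\gamma(\hat q\|p)\le C\inf_{q\in\mathcal Q}D_\gamma(q\|p)$. Our results for the FD involve the Kantorovich constant,
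$$
K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.
$$

Existing guarantees for these divergences mostly concern special targets. Cai et al. (2024) and Chen, Nott and Tan (2025) proved convergence of batch methods for Gaussian targets with infinite batchsize, and Tyurin (2026) analyzed gradient descent on the FD for Gaussian mixtures. Margossian et al. (2025) showed that the mean-field SD minimizer can collapse to zero variance. Lower bounds are known for log-concave sampling (Chewi et al., 2023a), and for non-log-concave sampling measured in Fisher information (Chewi et al., 2023b; Chewi and Wibisono, 2026). These do not address optimization over a variational family.

This article has three contributions. In Sections 2 and 3, we show that the KLD minimizer has ratio $K(\kappa)$ for the FD, and that natural gradient descent on the batch approximated FD finds it. In Section 4, we prove the main result, that every smaller ratio is intractable. We also show there that the threshold has order $d^\gamma$ when $\gamma>0$. Section 5 discusses the scope of the results. The longer proofs are in the supplement.

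## 2. Fisher divergence of the KLD approximation

Let $z\sim\mathrm N(0,I_d)$. For $\mathbb R^d$-valued functions of $z$, write $\langle f,f'\rangle=\mathrm E(f^\top f')$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathcal A$ be the space of affine functions $\mu+Az$, where $A$ is block diagonal in case (a) and unrestricted in case (b). Let $\Pi$ be the orthogonal projection onto $\mathcal A$, and $\Pi^\perp=I-\Pi$.

If $X=\mu+Az\in\mathcal A$ has law $q$, define the residual
$$
R=\nabla V(X)-A^{-\top}z,
$$
so that $F(q\|p)=\|R\|^2$. Let $H$ be the projection of $\mathrm E_q\nabla^2V$ onto $\mathcal L$. In both admissible cases $I\preceq H\preceq\kappa I$, and Gaussian integration by parts gives
$$
\Pi R=\mathrm E_q\nabla V+(H-\Omega)Az,\qquad \Pi^\perp R=\Pi^\perp\nabla V(X). \tag{1}
$$
The next lemma collects standard consequences of convexity along optimal transport paths (see Lambert et al., 2022).

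**Lemma 1.** *Let $p\in\mathcal P_\kappa$ and let $\mathcal Q$ be admissible. The KLD has a unique minimizer $q_*=\mathrm N(\mu_*,\Sigma_*)$ in $\mathcal Q$, and $I\preceq\Sigma_*^{-1}\preceq\kappa I$. For $q\in\mathcal Q$, put $A=\Sigma^{1/2}$ and $A_*=TA$, where $T\succ0$ solves $T\Sigma T=\Sigma_*$. Let $R_*$ be the residual of $X_*=\mu_*+A_*z$, let $\delta=X-X_*$, and let $\mathcal E(q)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_*\|p)$. Then $\Pi R_*=0$, and*
$$
\langle\nabla V(X)-\nabla V(X_*),\delta\rangle\le\langle\Pi R,\delta\rangle, \tag{2}
$$
$$
\|\delta\|^2\le2\mathcal E(q)\le\|\Pi R\|^2. \tag{3}
$$

*Proof.* As a function on $\mathcal A$, the KLD is $\mathrm EV(X)-\log|\det A|$ plus a constant, and its gradient is $\Pi R$. It has compact sublevel sets, so a minimizer exists. Every representation of the minimizer has $\Pi R=0$. By (1), its precision matrix equals $H$, which places it in $\mathcal Q$ and gives the eigenvalue bounds.

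On the segment from $X$ to $X_*$, the linear part is $\{(1-t)I+tT\}A$, so the log determinant term is convex in $t$. Monotonicity of its derivative gives (2). The term $\mathrm EV(X)$ is 1-strongly convex, which gives (3) and uniqueness. ∎

**Theorem 1.** *If $p\in\mathcal P_\kappa$ and $\mathcal Q$ is admissible, then*
$$
F(q_*\|p)\le K(\kappa)\inf_{q\in\mathcal Q}F(q\|p).
$$

*Proof.* Take $q\ne q_*$ in $\mathcal Q$ and put $\Delta=\nabla V(X)-\nabla V(X_*)$. The map $\nabla V(\theta)-(\kappa+1)\theta/2$ is Lipschitz with constant $(\kappa-1)/2$, so
$$
\Big\|\Delta-\frac{\kappa+1}{2}\delta\Big\|\le\frac{\kappa-1}{2}\|\delta\|.
$$
Let $\omega=\langle\Delta,\delta\rangle/\|\delta\|\ge0$. Since $\delta\in\mathcal A$, we may keep only the component along $\delta$ and the component orthogonal to $\mathcal A$. This gives
$$
\|\Pi^\perp\Delta\|^2\le-\kappa\|\delta\|^2+(\kappa+1)\omega\|\delta\|-\omega^2\le\{K(\kappa)-1\}\omega^2 ,
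$$
where the last step maximizes over $\|\delta\|$. By (2), $\omega\le\|\Pi R\|$. By (1) and $\Pi R_*=0$, we have $R_*=\Pi^\perp R-\Pi^\perp\Delta$. The Cauchy-Schwarz inequality now yields
$$
\|R_*\|\le\|\Pi^\perp R\|+\sqrt{K(\kappa)-1}\,\|\Pi R\|\le\sqrt{K(\kappa)}\,\|R\|. \qquad∎
$$

The proof is modeled on the lemma of Céa (1964) for Galerkin methods. The KLD minimizer makes the residual orthogonal to $\mathcal A$, while the FD minimizer makes it shortest. Comparing $\nabla V(X_*)$ with the affine function $\nabla V(\mu_*)+(\kappa+1)A_*z/2$ also gives
$$
F(q_*\|p)\le(\kappa-1)^2d/4. \tag{4}
$$

## 3. Natural gradient descent based on batch approximation

The method FDb of Chen, Nott and Tan (2025) draws $\theta_1,\dots,\theta_B$ from the current approximation. It then differentiates
$$
\hat F=\frac1B\sum_{j=1}^B|R_j|^2,\qquad R_j=\nabla V(\theta_j)-\Omega(\theta_j-\mu),
$$
with the draws held fixed. The differential is $2\bar R^\top\Omega\,d\mu-\mathrm{tr}(W\,d\Omega)$, where
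$$
\bar R=\frac1B\sum_jR_j,\qquad W=\frac1B\sum_j\{R_j(\theta_j-\mu)^\top+(\theta_j-\mu)R_j^\top\}.
$$
The Fisher information metric on $\mathcal Q$ is $d\mu^\top\Omega\,d\mu+\mathrm{tr}\{(\Sigma\,d\Omega)^2\}/2$. Hence the natural gradient is $2(\bar R,-Y)$, where $Y\in\mathcal L$ is determined by
$$
\mathrm{tr}(\Sigma Y\Sigma G)=\mathrm{tr}(WG)\quad\text{for all }G\in\mathcal L. \tag{5}
$$
Algorithm 1 takes a damped step against this gradient. The damping keeps the precision matrix positive definite, and all iterates have the prescribed sparsity.

> **Algorithm 1.** Natural gradient FDb
>
> **Input:** $q_0\in\mathcal Q$, batchsize $B$, stepsizes $\{\rho_t\}$. For $t=0,1,\dots$:
>
> 1. Draw $\theta_1,\dots,\theta_B$ independently from $q_t=\mathrm N(\mu_t,\Omega_t^{-1})$, and compute $\bar R$ and $Y$.
> 2. Set $\alpha=\rho_t/\mathrm{tr}(\Omega_t)$ and $\tilde Y=\Sigma_t^{1/2}Y\Sigma_t^{1/2}$.
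> 3. Set $\mu_{t+1}=\mu_t-\alpha\bar R$ and $\Omega_{t+1}=\Omega_t+\alpha Y/(1+2\alpha\|\tilde Y\|_F)$.

**Lemma 2.** *If $p\in\mathcal P_\kappa$ and $\mathcal Q$ is admissible, the derivative of the KLD in the direction $(d\mu,d\Omega)=(-\bar R,Y)$ has expectation $-\|\Pi R\|^2$.*

*Proof.* Put $G=H-\Omega\in\mathcal L$. The derivative is
$$
-(\mathrm E_q\nabla V)^\top\bar R-\tfrac12\mathrm{tr}\{(\mathrm E_q\nabla^2V-\Omega)\Sigma Y\Sigma\}.
$$
We may replace $\mathrm E_q\nabla^2V$ by $H$, because they are equal in case (b) and $\Sigma Y\Sigma$ is block diagonal in case (a). By (5), the trace is then $\mathrm{tr}(WG)$. Next, $\mathrm E\bar R=\mathrm E_q\nabla V$ and
$$
\mathrm EW=(\mathrm E_q\nabla^2V-\Omega)\Sigma+\Sigma(\mathrm E_q\nabla^2V-\Omega).
$$
The same replacement gives $\mathrm E\,\mathrm{tr}(WG)=2\,\mathrm{tr}(G\Sigma G)$. The result follows from (1). ∎

Thus the bias of FDb turns it into a method for minimizing the KLD.

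**Theorem 2.** *Let $p\in\mathcal P_\kappa$, let $\mathcal Q$ be admissible, let $\mathcal E(q_0)\le\mathcal E_0$, and let $\beta\in(0,1)$. There are numbers $\rho$ and $t_0$, determined by and polynomially bounded in $(d,\kappa,\mathcal E_0,1/\beta)$, such that Algorithm 1 with $\rho_t=\rho/(t+t_0)$ and any $B\ge1$ has the following properties.*

1. *On an event $\mathcal S$ of probability at least $1-\beta$, $q_t\to q_*$. Moreover, $\mathrm E\{\mathcal E(q_t)1_{\mathcal S}\}\le t_0(\mathcal E_0+1)/(t+t_0)$.*
2. *For each $t$ exceeding a polynomial in the same quantities, with probability at least $1-2\beta$,*
$$
F(q_t\|p)\le K(\kappa)\inf_{q\in\mathcal Q}F(q\|p)+\beta .
$$

By (1) and (3), the choice $q_0=\mathrm N(\mu_0,I)$ makes $\mathcal E_0$ polynomial in $d$, $\kappa$ and $|\nabla V(\mu_0)|$.

### 3.1 Interpretation and related methods

For the full family, the mean dynamics of Algorithm 1 are, up to a change of time,
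$$
\dot\mu=-\mathrm E_q\nabla V,\qquad \dot\Sigma=2I-H\Sigma-\Sigma H .
$$
These are the equations of Särkkä (2007), which Lambert et al. (2022) identified as the Bures-Wasserstein gradient flow of the KLD. The residuals $R_j$ also appear in the "sticking the landing" estimator analyzed by Domke et al. (2023) and Kim et al. (2024). Lemma 2 shows that a sparsity pattern matching the model leaves the instantaneous decrease of the KLD unchanged.

The implementation of Chen, Nott and Tan (2025) uses Euclidean gradients in a Cholesky factor, with Adadelta stepsizes. By Lemmas 1 and 2, its expected gradient can vanish only at $q_*$, but Theorem 2 does not cover its convergence.

## 4. Hardness for hierarchical models

Partition $\theta=(x,b_1,\dots,b_n)$ into a global variable $x\in\mathbb R^k$ and local variables $b_i\in\mathbb R^r$, so that $d=k+nr$. We call a target *hierarchical* if
$$
V(\theta)=V_0(x)+\sum_{i=1}^nV_i(x,b_i).
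$$
This is the conditional independence structure of a random effects model. Let $\mathcal Q_H$ be the matching family, whose precision matrices have zero blocks between distinct local variables. Let $\mathcal Q_I$ be the isotropic Gaussians, which belong to every family considered here.

A *query* at $\theta$ returns $V(\theta)$ and all of its derivatives. Algorithms may be adaptive and randomized, may compute without limit between queries, and may return any nondegenerate Gaussian $\hat q$.

**Theorem 3.** *For every $\kappa>1$ and $\eta\in(0,1)$, there are an integer $r$ and a constant $c>0$ such that the following holds whenever $1/c\le k\le cn$. For any algorithm making at most $e^{ck}$ queries, there is an infinitely differentiable hierarchical target $p\in\mathcal P_\kappa$ for which, with probability at least $1-e^{-ck}$,*
$$
F(\hat q\|p)\ge\{K(\kappa)-\eta\}\inf_{q\in\mathcal Q_I}F(q\|p)+cd .
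$$

With $k=\lfloor cn\rfloor$, the number of queries is exponential in $d$. Theorems 2 and 3 therefore identify $K(\kappa)$ as the exact threshold for the mean-field, hierarchical and full families. At this ratio, any inverse polynomial additive error is attainable with polynomially many gradients. Below it, even an additive error of a small constant times $d$ is not. Variance reduction and higher order methods cannot change this, since Theorem 3 applies to every algorithm.

The idea of the proof is to add a fine ripple to the potential of each local variable. No Gaussian with a small divergence can match the gradient of this ripple. Its amplitude decreases only when the global variable moves along a secret direction $u$, and nothing outside a cone around $u$ reveals this. Moving along $u$ exchanges the non-affine part of the residual for an affine part. We arrange for this exchange to occur at the most favorable rate allowed by the proof of Theorem 1.

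Hiding a random direction, and smoothing by infimal convolution, are established tools for optimization lower bounds (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Here the hidden information is carried by the ripple, and the potential itself remains easy to minimize.

### 4.1 Weights that depend on the covariance

When $\gamma>0$, an approximation can discount its error along $u$ by shrinking its variance in that direction. This is the mechanism behind the collapse described by Margossian et al. (2025), and it removes any dimension-free guarantee.

**Theorem 4.** *Let $\kappa>1$ and $\gamma\in(0,1]$.*

1. *If $p\in\mathcal P_\kappa$ and $\mathcal Q$ is admissible, then*
$$
D_\gamma(q_*\|p)\le F(q_*\|p)\le(\kappa+1)^2d^\gamma\inf_{q\in\mathcal Q}D_\gamma(q\|p).
$$
2. *There are an integer $r$ and constants $c,C>0$, depending only on $\kappa$, such that the following holds whenever $1/c\le k\le cn$. For any algorithm making at most $e^{ck}$ queries, there is an infinitely differentiable hierarchical target $p\in\mathcal P_\kappa$ with*
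$$
\inf_{q\in\mathcal Q_H}D_\gamma(q\|p)\le Cd^{1-\gamma},
$$
*for which $D_\gamma(\hat q\|p)\ge cd$ with probability at least $1-e^{-ck}$.*

In particular, a sparse Gaussian with bounded SD may exist while every efficient algorithm returns one with SD of order $d$. This happens for condition numbers arbitrarily close to 1.

### 4.2 Explicitly specified targets

The same thresholds hold when the algorithm can inspect the model. Call a target *explicit* if it is given by a program that evaluates $V$ and $\nabla V$ at rational points, to any number of bits, in polynomial time.

**Theorem 5.** *Fix $\kappa>1$, $\eta\in(0,K(\kappa)-1)$ and $\gamma\in(0,1]$, and consider explicit hierarchical targets in $\mathcal P_\kappa$.*

1. *For the mean-field, hierarchical or full family, it is NP-hard to distinguish $\inf_qF(q\|p)\le f$ from $\inf_qF(q\|p)\ge\{K(\kappa)-\eta\}f$, given $f>0$.*
2. *For the hierarchical or full family, the same holds for $D_\gamma$ with the factor $cd^\gamma$, for some $c>0$.*

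*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm returns approximations with these ratios with probability at least $2/3$.*

The proof takes the secret directions to be encodings of the satisfying assignments of a Boolean formula. This use of list decoding to convert a query bound into computational hardness is due to Dobzinski and Vondrák (2012).

## 5. Conclusion

For smooth and strongly log-concave targets, minimizing the KLD gives the best worst-case guarantee for the FD that an efficient algorithm can have. The natural gradient form of the batch approximation attains this guarantee, because it is itself a KLD method. For the SD over sparse or full families, the best efficient guarantee deteriorates linearly with the dimension.

The lower bounds concern constructed targets with many global variables. They do not exclude accurate minimization for a particular model, or for models with few global variables. The upper bounds need strong log-concavity, which generally fails for mixed models and stochastic volatility models with unknown variance parameters. It would be useful to know which commonly used likelihoods admit a ratio below $K(\kappa)$.

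---

# Supplementary Material

## S1. Proof of Theorem 2

Put $\bar{\mathcal E}=(\mathcal E_0+1)/\beta$. Consider one step from an approximation $q$ with $\mathcal E(q)\le\bar{\mathcal E}$ to the next iterate $q'$. Here "polynomial" means polynomial in $d$, $\kappa$ and $\bar{\mathcal E}$.

*Expansion of the KLD.* Let $A=\Sigma^{1/2}$ and $Z=\alpha\tilde Y/(1+2\alpha\|\tilde Y\|_F)$. Then
$$
\|Z\|_F\le\min(1/2,\alpha\|\tilde Y\|_F),\qquad \|Z-\alpha\tilde Y\|_F\le2\alpha^2\|\tilde Y\|_F^2 .
$$
The new covariance matrix is $A'A'^\top$, where $A'=A(I+Z)^{-1/2}$. Scalar inequalities on $[-1/2,1/2]$ give $\log\det(I+Z)\le\mathrm{tr}Z$ and
$$
\|(I+Z)^{-1/2}-I\|_F\le\|Z\|_F,\qquad \|(I+Z)^{-1/2}-I+Z/2\|_F\le\|Z\|_F^2 .
$$
Let $\tilde H=A(\mathrm E_q\nabla^2V)A$, so that $\|\tilde H\|_F\le\kappa\,\mathrm{tr}\Sigma$. Since $\nabla V$ is $\kappa$-Lipschitz,
$$
\begin{aligned}
\mathcal E(q')-\mathcal E(q)
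&\le-\alpha(\mathrm E_q\nabla V)^\top\bar R-\tfrac12\mathrm{tr}\{(\tilde H-I)Z\}+\|\tilde H\|_F\|Z\|_F^2
+\tfrac\kappa2\big(\alpha^2|\bar R|^2+\mathrm{tr}\Sigma\,\|Z\|_F^2\big)\\
&\le\alpha\big[-(\mathrm E_q\nabla V)^\top\bar R-\tfrac12\mathrm{tr}\{(\tilde H-I)\tilde Y\}\big]
+3\kappa\alpha^2(d+\mathrm{tr}\Sigma)\big(|\bar R|^2+\|\tilde Y\|_F^2\big).
\end{aligned}
$$

*First order term.* By Lemma 2, the square bracket has mean $-\|\Pi R\|^2$. In an eigenbasis of $\Sigma$ with eigenvalues $\lambda_j$, (1) gives
$$
\|\Pi R\|^2\ge\sum_j\lambda_j^{-1}(\lambda_jH_{jj}-1)^2\ge\sum_{j:\,\lambda_j<1/(2\kappa)}\frac1{4\lambda_j}.
$$
Hence $\mathrm{tr}\,\Omega\le2\kappa d+4\|\Pi R\|^2$. Together with (3), this yields
$$
\alpha\|\Pi R\|^2\ge\frac{\rho_t\,\mathcal E(q)}{C_1},\qquad C_1=\kappa d+4\bar{\mathcal E}.
$$

*Second order term.* By (5), $\tilde Y$ is the orthogonal projection of $A^{-1}WA^{-1}$ onto $A\mathcal LA$. Jensen's inequality therefore gives, for every $B\ge1$,
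$$
\mathrm E\big(|\bar R|^2+\|\tilde Y\|_F^2\big)\le\mathrm E\big\{(1+4\,\mathrm{tr}\,\Omega\,|z|^2)|R|^2\big\}.
$$
Moreover, $|R|\le|\nabla V(\mu)|+\kappa|Az|+|A^{-1}z|$. We have $\|\delta\|^2\le2\bar{\mathcal E}$ and $\mathrm{tr}\Sigma_*\le d$. Also $|\nabla V(\mu_*)|\le\kappa\sqrt d$, because $\mathrm E_{q_*}\nabla V=0$. Thus $\mathrm{tr}\Sigma$, $|\nabla V(\mu)|$ and $1/\mathrm{tr}\,\Omega\le\mathrm{tr}\Sigma$ are polynomially bounded. The last display is then at most a polynomial times $(\mathrm{tr}\,\Omega)^2$. Consequently, for a polynomial $C_2\ge1$,
$$
\mathrm E\,\mathcal E(q')\le(1-\rho_t/C_1)\,\mathcal E(q)+C_2\rho_t^2. \tag{S1}
$$

*Convergence.* Take $\rho=2C_1$ and $t_0=8C_1^2C_2$. Then $C_2\rho_t^2=t_0/\{2(t+t_0)^2\}$, and these numbers sum to at most 1. Let $\sigma$ be the first time at which $\mathcal E(q_t)>\bar{\mathcal E}$. By (S1), the process
$$
\mathcal E(q_t)+\sum_{j\ge t}C_2\rho_j^2,
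$$
stopped at $\sigma$, is a non-negative supermartingale. The maximal inequality shows that $\mathcal S=\{\sigma=\infty\}$ has probability at least $1-\beta$.

Induction in (S1) gives
$$
\mathrm E\{\mathcal E(q_t)1_{\{\sigma>t\}}\}\le t_0(\mathcal E_0+1)/(t+t_0).
$$
The supermartingale converges, and Fatou's lemma shows that its limit vanishes almost surely on $\mathcal S$. With (3), and after removing a null set from $\mathcal S$, this proves part 1.

For part 2, suppose $\|\delta\|\le1/(2\sqrt\kappa)$. The smallest singular values of $A_*$ and $A$ are then at least $1/\sqrt\kappa$ and $1/(2\sqrt\kappa)$, so
$$
\|R-R_*\|\le\kappa\|\delta\|+\|A^{-1}-A_*^{-1}\|_F\le3\kappa\|\delta\|.
$$
Now combine part 1 and Markov's inequality with (3), (4) and Theorem 1. ∎

## S2. A lower bound on the divergences

Let $\nu(q)$ be the number of eigenvalues of $\Sigma$ below $1/(2\kappa)$. Let $L(q\|p)$ be the minimum of $\mathrm E_q|\nabla V-f|^2$ over all affine maps $f$. From here on, $\Pi$ denotes the projection onto all affine functions, so that $L=\|\Pi^\perp\nabla V\|^2$.

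**Lemma S1.** *For $p\in\mathcal P_\kappa$, $\gamma\in[0,1]$ and any Gaussian $q$,*
$$
L\le F,\qquad \nu(q)\le4D_\gamma,\qquad L\le14\kappa^2D_\gamma .
$$
*If $\Sigma$ has an eigenvalue $\lambda<1/(2\kappa)$, then $D_\gamma\ge\lambda^{\gamma-1}/4$.*

*Proof.* Work in an eigenbasis of $\Sigma$, and put $H=\mathrm E_q\nabla^2V$. The projection $\Pi$ commutes with constant matrices, so (1) gives
$$
D_\gamma\ge\sum_j\lambda_j^{\gamma-1}(\lambda_jH_{jj}-1)^2+\|\Sigma^{\gamma/2}\Pi^\perp\nabla V\|^2 .
$$
The $j$th summand is at least $\lambda_j^{\gamma-1}/4\ge1/4$ if $\lambda_j<1/(2\kappa)$. This proves all claims except $L\le14\kappa^2D_\gamma$.

The $j$th summand is at least $\lambda_j/4$ if $\lambda_j>2$. Hence $\Sigma\preceq2I+\Sigma_+$, where $\Sigma_+\succeq0$ and $\mathrm{tr}\Sigma_+\le4D_\gamma$. Let $J$ project onto the eigenvectors counted by $\nu(q)$. The Gaussian Poincaré inequality gives
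$$
\|J\Pi^\perp\nabla V\|^2\le\mathrm E_q\,\mathrm{tr}(J\nabla^2V\,\Sigma\,\nabla^2VJ)\le\kappa^2\{2\nu(q)+\mathrm{tr}\Sigma_+\}\le12\kappa^2D_\gamma .
$$
Adding $\|(I-J)\Pi^\perp\nabla V\|^2\le2\kappa D_\gamma$ completes the proof. ∎

## S3. Construction of the targets

Fix $\kappa_0\in(1,\kappa)$, and put
$$
\ell=\kappa_0-1,\qquad s=\frac{\kappa_0+1}{\kappa_0-1}.
$$
The amplitude of the ripple is $a=\sqrt{\kappa_0}\,s^2$ when $\gamma=0$, and $a=\sqrt{\kappa_0}$ when $\gamma>0$. Let $\varepsilon\in(0,1/2)$ be small, with $\kappa_0+2a\varepsilon\le\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\kappa_0$.

*The ripple.* Choose an odd trigonometric polynomial $w$ with $|w|\le\varepsilon$ and $|w'|\le1$, such that the average of $w'^2$ over a period is at least $1-\varepsilon$. For instance, let $w'$ be a high order Fejér mean of an even square wave of short period. Choose $r$ with $r^{-1/2}\sup|w''|\le\varepsilon$, and define
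$$
g(b)=r^{-1/2}\sum_{j=1}^rw(b^{(j)}),\qquad b=(b^{(1)},\dots,b^{(r)})\in\mathbb R^r .
$$
Then $|\nabla g|\le1$ and $-\varepsilon I\preceq\nabla^2g\preceq\varepsilon I$. Over a period cell, the average of $|\nabla g|^2$ is at least $1-\varepsilon$, and the average of $g^2$ is at most $\varepsilon^2$.

*The coupling.* Let $U$ be a finite, possibly empty, set of unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $1/2$. Put $v_u=(u,\sqrt{\kappa_0})$, and
$$
C_\emptyset=\{\xi\in\mathbb R^k:|\xi|\le\varepsilon\}\times[0,\sqrt{\kappa_0}],\qquad C_U=\mathrm{conv}\big(C_\emptyset\cup\{v_u:u\in U\}\big).
$$
These sets lie in the ball of radius $\sqrt{1+\kappa_0}$. For $y=(\xi,\zeta)\in\mathbb R^k\times\mathbb R$, let
$$
P_U(y)=\max_{v\in C_U}\Big\{v^\top y-\frac{|v|^2}{2\ell}\Big\}.
$$
This function is convex. Its gradient is the Euclidean projection of $\ell y$ onto $C_U$, and is therefore $\ell$-Lipschitz.

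For Theorems 3 and 4, let $\tilde P_U$ be the convolution of $P_U$ with a fixed smooth density supported in the ball of radius $\varepsilon^2/(4\ell)$. For Theorem 5, let $\tilde P_U=P_U$. In both cases $\tilde P_U$ is convex with an $\ell$-Lipschitz gradient, $\nabla\tilde P_U\in C_U$, and $|\nabla\tilde P_U-\nabla P_U|\le\varepsilon$.

*The potential.* For a scale $\tau>0$, to be fixed in Lemma S3, let $p_U$ have potential
$$
V_U(\theta)=\frac{1+a\varepsilon}{2}|\theta|^2+\tau^2\sum_{i=1}^n\big\{\tilde P_U(y_i)-a\,g(b_i/\tau)\big\},\qquad y_i=\Big(\frac{x}{\tau\sqrt n},\,g(b_i/\tau)\Big).
$$
It is hierarchical, and
$$
\begin{aligned}
\nabla_xV_U&=(1+a\varepsilon)x+\frac{\tau}{\sqrt n}\sum_i\nabla_\xi\tilde P_U(y_i),\\
\nabla_{b_i}V_U&=(1+a\varepsilon)b_i+\tau\{\partial_\zeta\tilde P_U(y_i)-a\}\nabla g(b_i/\tau).
\end{aligned} \tag{S2}
$$
If each $\nabla\tilde P_U(y_i)$ in (S2) is changed by a vector $e_i$, then the whole gradient changes in norm by at most
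$$
\tau\Big(\sum_i|e_i|^2\Big)^{1/2}. \tag{S3}
$$
Finally, let $\Gamma_U$ be the set of $\theta$ such that $u^\top x>\varepsilon|x|/2$ for some $u\in U$.

**Lemma S2.** *We have $p_U\in\mathcal P_\kappa$. Moreover, $V_U=V_\emptyset$ in a neighborhood of every point outside $\Gamma_U$.*

*Proof.* Suppose first that $\tilde P_U$ is smooth. The second derivative of $V_U$ in the direction $\theta'=(x',b_1',\dots,b_n')$ is
$$
(1+a\varepsilon)|\theta'|^2+\sum_iy_i'^\top\nabla^2\tilde P_U(y_i)y_i'+\sum_i\{\partial_\zeta\tilde P_U(y_i)-a\}\,b_i'^\top\nabla^2g(b_i/\tau)b_i',
$$
where $y_i'=(x'/\sqrt n,\nabla g(b_i/\tau)^\top b_i')$. Since $\sum_i|y_i'|^2\le|\theta'|^2$, the first sum lies in $[0,\ell|\theta'|^2]$. Since $0\le\partial_\zeta\tilde P_U\le\sqrt{\kappa_0}\le a$, the second has modulus at most $a\varepsilon|\theta'|^2$. Hence
$$
I\preceq\nabla^2V_U\preceq(\kappa_0+2a\varepsilon)I .
$$
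The unsmoothed case follows by letting the smoothing radius tend to zero.

For the second claim, let $v$ be the projection of $\ell y$ onto the cylinder $C_\emptyset$. For $\xi\ne0$,
$$
(\ell y-v)^\top(v_u-v)\le(\ell|\xi|-\varepsilon)_+\Big(\frac{u^\top\xi}{|\xi|}-\varepsilon\Big),
$$
and for $\xi=0$ the left side is non-positive. If it is non-positive for all $u\in U$, then $v$ is also the projection onto $C_U$, and $P_U(y)=P_\emptyset(y)$.

The two functions can therefore differ only where $\ell|\xi|>\varepsilon$ and $u^\top\xi>\varepsilon|\xi|$ for some $u$. At such points, $u^\top\xi-\varepsilon|\xi|/2>\varepsilon^2/(2\ell)$. The left side is $5/4$-Lipschitz, so these points are at distance at least $2\varepsilon^2/(5\ell)$ from any point where it is non-positive. This distance exceeds the smoothing radius. ∎

The next lemma shows that a Gaussian which misses the cones pays for the whole ripple.

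**Lemma S3.** *For small $\varepsilon$, and all sufficiently small $\tau$ not depending on $k$, $n$ or $U$, every Gaussian $q$ with $q(\Gamma_U)\le\varepsilon^2$ satisfies*
$$
F(q\|p_U)\ge\{a-O(\varepsilon)\}^2\tau^2n,\qquad D_\gamma(q\|p_U)\ge\frac{\{a-O(\varepsilon)\}^2\tau^2n}{14\kappa^2}.
$$

*Proof.* Take $\tau^2\le\varepsilon/(4a^2)$. If $\nu(q)>\varepsilon n$, Lemma S1 bounds both divergences below by $\varepsilon n/4\ge a^2\tau^2n$. So assume $\nu(q)\le\varepsilon n$.

With $J$ as in Lemma S1, $\Sigma\succeq(I-J)/(2\kappa)$. Call $i$ *good* if the diagonal block of $J$ for $b_i$ has trace at most $1/3$. Since $\mathrm{tr}J=\nu(q)$, at least $(1-3\varepsilon)n$ indices are good. For each of them, $\mathrm{Cov}_q(b_i)\succeq I/(3\kappa)$.

For a nonzero frequency $f\in\mathbb R^r$ and a good $i$, the variance $\sigma^2$ of $f^\top b_i/\tau$ is at least $|f|^2/(3\kappa\tau^2)$. The complex exponential $\exp(\sqrt{-1}\,f^\top b_i/\tau)$ has mean of modulus $e^{-\sigma^2/2}$, and its affine projection has squared norm $(1+\sigma^2)e^{-\sigma^2}$. Both tend to zero with $\tau$, uniformly in $q$.

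Now $g^2$, $|\nabla g|^2$ and $\nabla g$ are fixed trigonometric polynomials, and $\nabla g$ has no constant term. Hence, for small $\tau$ and every good $i$,
$$
\mathrm E_q\,g(b_i/\tau)^2\le4\varepsilon^2,\qquad\|\Pi^\perp\nabla g(b_i/\tau)\|^2\ge1-2\varepsilon .
$$
Since $|\partial_\zeta\tilde P_\emptyset(\xi,\zeta)|\le\ell|\zeta|+\varepsilon$, (S2) gives $\|\Pi^\perp\nabla_{b_i}V_\emptyset\|\ge\{a-O(\varepsilon)\}\tau$. Summing squares over the good indices,
$$
L(q\|p_\emptyset)^{1/2}\ge\{a-O(\varepsilon)\}\tau\sqrt n .
$$

By (S3) and Lemma S2, $\nabla V_U-\nabla V_\emptyset$ has Euclidean norm $O(\tau\sqrt n)$ and vanishes outside $\Gamma_U$. Its norm in $L^2(q)$ is therefore $O(\varepsilon)\tau\sqrt n$. The last display thus also holds for $p_U$, and Lemma S1 completes the proof. ∎

Fix such a $\tau$. A Gaussian that uses a secret direction does better.

**Lemma S4.** *Suppose $U\ne\emptyset$ and $k\le\varepsilon^2\tau^2n$.*

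1. *If $a=\sqrt{\kappa_0}\,s^2$, then some $q\in\mathcal Q_I$ has*
$$
F(q\|p_U)\le\{a/\sqrt{K(\kappa_0)}+O(\sqrt\varepsilon)\}^2\tau^2n .
$$
2. *If $a=\sqrt{\kappa_0}$, then some $q\in\mathcal Q_H$ has $D_\gamma(q\|p_U)\le Cn^{1-\gamma}$, where $C$ does not depend on $k$, $n$, $U$ or $\gamma$.*

*Proof.* Fix $u\in U$ and let $\bar u=(u,0,\dots,0)\in\mathbb R^d$.

For part 1, let $y_0=(su,0)$. Then $\ell y_0-v_u=(\kappa_0u,-\sqrt{\kappa_0})$, which is orthogonal to $v_u$. Checking the generators of $C_U$ gives
$$
(\ell y_0-v_u)^\top(v-v_u)\le\kappa_0\varepsilon\quad\text{for all }v\in C_U .
$$
For $v=\nabla P_U(y_0)$, the left side is at least $|v-v_u|^2$, by the projection property. Hence $|\nabla\tilde P_U(y_0)-v_u|=O(\sqrt\varepsilon)$.

Let $q$ have mean $s\tau\sqrt n\,\bar u$ and covariance matrix $I/(1+a\varepsilon)$. The local coordinates are independent and centered, and $w$ is odd, so
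$$
\mathrm E_q|y_i-y_0|^2\le k/(\tau^2n)+\varepsilon^2\le2\varepsilon^2 .
$$
By (S3), replacing every $\nabla\tilde P_U(y_i)$ by $v_u$ changes the residual by $O(\sqrt\varepsilon)\tau\sqrt n$ in $L^2(q)$. After this replacement, the global component of the residual is $\{(1+a\varepsilon)s+1\}\tau\sqrt n\,u$. Each local component has norm at most $(a-\sqrt{\kappa_0})\tau$. The claim follows from the identity
$$
(s+1)^2+(a-\sqrt{\kappa_0})^2=(s+1)^2\{1+\kappa_0(s-1)^2\}=(s+1)^2s^2=\frac{a^2}{K(\kappa_0)} .
$$

For part 2, every generator $v\ne v_u$ of $C_U$ satisfies $(u,0)^\top(v-v_u)\le-1/2$. For $s'>0$ and such $v$,
$$
(\ell y-v_u)^\top(v-v_u)\le-\ell s'/2+O\big(1+|y-(s'u,0)|\big).
$$
We can therefore choose $s'$, independently of $k$, $n$ and $U$, so that $\nabla\tilde P_U(\xi,\zeta)=v_u$ whenever $|\xi-s'u|\le2$ and $|\zeta|\le\sup|g|$. In this region the ripple cancels exactly, and
$$
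\nabla V_U=(1+a\varepsilon)\theta+\tau\sqrt n\,\bar u .
$$

Let $q$ have mean $s'\tau\sqrt n\,\bar u$, variance $1/n$ along $\bar u$, and variance $1/(1+a\varepsilon)$ in all orthogonal directions. Then $q\in\mathcal Q_H$. By Chebyshev's inequality for $\chi_k^2$, a draw from $q$ leaves the region above with probability at most $1/(\tau^2n)$.

The residual is thus a multiple of $\bar u$, with second moment at most a constant times $n$, plus an error whose second moment is $O(1)$ by (S3). Since $\Sigma\preceq I$ and $\Sigma^{\gamma/2}\bar u=n^{-\gamma/2}\bar u$, the claim follows. ∎

## S4. Proof of Theorems 3 and 4

Fix the random seed of an algorithm that makes at most $Q$ queries, and run it on $p_\emptyset$. Denote its output by $q_\emptyset$. Independently, draw $u$ uniformly from the unit sphere in $\mathbb R^k$.

For any unit vector $e$ and $0\le t<1$, $\Pr(u^\top e>t)\le e^{-kt^2/2}$ (Ball, 1997, Lemma 2.2). A fixed point therefore lies in $\Gamma_{\{u\}}$ with probability at most $e^{-\varepsilon^2k/8}$. By a union bound and Markov's inequality, except with probability
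$$
(Q+\varepsilon^{-2})\,e^{-\varepsilon^2k/8}, \tag{S4}
$$
no query lies in $\Gamma_{\{u\}}$ and $q_\emptyset(\Gamma_{\{u\}})\le\varepsilon^2$. On this event, Lemma S2 shows that the run on $p_{\{u\}}$ is identical to the run on $p_\emptyset$. Lemma S3 then applies to its output.

Averaging over the seed, there is a fixed $u$ for which the exceptional probability is at most (S4). If $c$ is small, $k\ge1/c$ and $Q\le e^{ck}$, then (S4) is at most $e^{-ck}$. We also take $c\le\min(1,\varepsilon^2\tau^2)$, so that Lemma S4 applies and $n\le d\le(r+1)n$.

For Theorem 3, choose $\kappa_0$ with $K(\kappa_0)>K(\kappa)-\eta$. Then choose $\varepsilon$ so small that
$$
\{a-O(\varepsilon)\}^2-\{K(\kappa)-\eta\}\{a/\sqrt{K(\kappa_0)}+O(\sqrt\varepsilon)\}^2>0. \tag{S5}
$$
Lemmas S3 and S4 give the result, after decreasing $c$ if necessary.

For part 2 of Theorem 4, fix any $\kappa_0\in(1,\kappa)$, and choose $\varepsilon$ so that $a-O(\varepsilon)\ge a/2$ in Lemma S3. The same two lemmas give the result.

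For part 1 of Theorem 4, $D_\gamma(q_*\|p)\le F(q_*\|p)$ because $\Sigma_*\preceq I$. Take $q\in\mathcal Q$, and let $\lambda$ be the smallest eigenvalue of its covariance matrix. If $\lambda\ge1/(2\kappa d)$, Theorem 1 gives
$$
F(q_*\|p)\le K(\kappa)F(q\|p)\le2\kappa K(\kappa)\,d^\gamma D_\gamma(q\|p).
$$
Otherwise, Lemma S1 gives $D_\gamma(q\|p)\ge d^{1-\gamma}/4$, and (4) gives
$$
F(q_*\|p)\le(\kappa-1)^2d^\gamma D_\gamma(q\|p).
$$
Both constants are at most $(\kappa+1)^2$. ∎

## S5. Proof of Theorem 5

We use two published algorithms.

- Given $N$ distinct points in $\mathbb F_m^2$, with $m$ prime, one can list all polynomials of degree at most $t$ whose graphs contain more than $\sqrt{tN}$ of them, in time polynomial in $N$ and $m$ (Guruswami and Sudan, 1999).
- A convex function that can be evaluated to any precision in polynomial time can be minimized over a ball, to any precision, in polynomial time (Grötschel et al., 1988, Chapter 4).

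Choose the constants as in Section S4, with $\kappa_0$, $\varepsilon$, $\tau$ and the period of $w$ rational. Take a Boolean formula in $t$ variables, and a prime $m$ between $2^{18}t/\varepsilon^6$ and twice that number. Each assignment defines a polynomial $f$ over $\mathbb F_m$ of degree less than $t$, with the assigned bits as coefficients. Encode it as the unit vector
$$
u_f=m^{-1/2}\sum_{j\in\mathbb F_m}e_{(j,f(j))}\in\mathbb R^k,\qquad k=m^2,
$$
where the $e_{(j,l)}$ are the standard basis vectors. Distinct encodings have inner product at most $t/m\le1/2$. Let $U$ contain the encodings of the satisfying assignments, and take $n=\lceil k/(\varepsilon\tau)^2\rceil$.

*Decoding.* Given $\xi\ne0$, we can list all $u\in U$ with $u^\top\xi>\varepsilon|\xi|/4$ in polynomial time. Mark the coordinates of $\xi$ that are at least $\varepsilon|\xi|/(8\sqrt m)$. There are at most $64m/\varepsilon^2$ of them. Unmarked coordinates contribute at most $\varepsilon|\xi|/8$ to $u_f^\top\xi$. By the Cauchy-Schwarz inequality, a qualifying $f$ passes through more than $\varepsilon^2m/64$ marked points. Our choice of $m$ gives $\varepsilon^2m/64\ge(64tm/\varepsilon^2)^{1/2}$. The first algorithm therefore lists all candidates, and we check each against the formula.

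*The target is explicit.* The support function of $C_U$ is
$$
\sigma_U(\xi,\zeta)=\max\Big\{\varepsilon|\xi|+\sqrt{\kappa_0}\,\zeta_+,\ \sqrt{\kappa_0}\,\zeta+\max_{u\in U}u^\top\xi\Big\}.
$$
Only vectors with $u^\top\xi>\varepsilon|\xi|$ can affect it, so decoding evaluates it in polynomial time. By convex duality,
$$
P_U(y)=\min_{y'}\big\{\sigma_U(y')+\ell|y-y'|^2/2\big\},
$$
and $\nabla P_U(y)=\ell(y-y')$ at the minimizer, which lies within $\sqrt{1+\kappa_0}/\ell$ of $y$. The objective is strongly convex, so the second algorithm computes both the value and the minimizer to any precision. Thus $p_U$ is explicit, and its program can be written down from the formula in polynomial time.

*The gap.* If the formula is unsatisfiable, then $\Gamma_U$ is empty and Lemma S3 applies to every Gaussian. If it is satisfiable, Lemma S4 applies. By (S5), the two bounds on the FD differ by a factor greater than $K(\kappa)-\eta$. The two bounds on $D_\gamma$ differ by a factor greater than $cd^\gamma$ for some $c>0$. This proves NP-hardness.

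Finally, suppose that the formula is satisfiable and that an algorithm returns $\hat q$ with the stated ratio. By Lemma S3, $\hat q(\Gamma_U)>\varepsilon^2$. A draw from $\hat q$, computed to polynomially many bits, then satisfies $u^\top x>\varepsilon|x|/4$ for some $u\in U$ with probability at least $\varepsilon^2/2$. Decoding $x$ produces a satisfying assignment, which can be verified. A randomized polynomial time algorithm with this ratio would therefore imply $\mathrm{NP}=\mathrm{RP}$. ∎
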